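# Complete analytic solutions for locally D-optimal designs for first order gamma models without intercept

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study locally D-optimal designs for gamma regression on $\nu$ factors with no constant term. Idais and Schwabe (2019) treated three factors on $[1,2]^3$ with $\beta_2=\beta_3$ and left one parameter subregion to numerical computation. We solve the three-factor problem for every parameter point and every rectangular region with positive levels. All optimality subregions are described by explicit quadratic inequalities. For $\beta_2=\dots=\beta_\nu$ we solve the problem on every cube and for any number of factors. In particular, the weights on the remaining subregion are rational functions of the parameters. Finally, we prove that for each $\nu\ge4$ the optimal weights cannot in general be expressed by radicals.

## 1. Introduction

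Gamma regression is a standard model for positive responses with constant coefficient of variation. Under a power link its information matrix depends on the unknown coefficients. Designs are therefore usually optimized locally, and one wants to know how the optimal design varies over the parameter space.

For models with intercept, Burridge and Sebastiani (1994) determined when the one-factor-at-a-time design is D-optimal. Gaffke et al. (2019) reduced the design problem to the vertices of the experimental region, and Idais and Schwabe (2020) exploited its symmetries. For the model without intercept the closest result is Theorem 3.3 of Idais and Schwabe (2019). It gives the optimal designs on $[1,2]^3$ for $\beta_2=\beta_3$, except when $-3<\beta_2/\beta_1<-6/5$, where the authors report that no analytic solution is available. For more factors their Theorem 3.4 characterizes the optimality of one saturated design.

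We use two further lines of work. Tong et al. (2014) found the optimal weights on four given points in a three-parameter generalized linear model. They also reduced the case of $p+1$ points and $p$ parameters to one equation, to be solved numerically. In geometry, D-optimal designs correspond to minimum covering ellipses (Silverman and Titterington, 1980). The idea of testing a fifth point against the minimal ellipse through four points, by a sign within their pencil of conics, is due to Gärtner and Schönherr (1997).

Section 2 introduces the model and two lemmas. Section 3 solves the three-factor model without restriction on the parameters. Section 4 solves the case $\beta_2=\dots=\beta_\nu$ for all $\nu$. Section 5 shows that three is the largest number of factors for which a general solution by radicals exists. Section 6 concludes.

## 2. Model, information and designs

Let $\nu\ge3$ and $\mathcal X=\prod_{i=1}^\nu[a_i,b_i]$ with $0<a_i<b_i$. The responses are independent and gamma distributed with a common shape parameter. A fixed nonzero power of the mean equals $\eta(\mathbf x)=\boldsymbol\beta^{\sf T}\mathbf x$. A *parameter point* is a vector $\boldsymbol\beta$ with $\eta>0$ on $\mathcal X$. Up to a constant, an approximate design $\xi$ with weights $\omega_{\mathbf x}$ has information matrix

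$$\mathbf M=\sum_{\mathbf x}\omega_{\mathbf x}\,\mathbf f(\mathbf x)\mathbf f(\mathbf x)^{\sf T},\qquad \mathbf f(\mathbf x)=\mathbf x/\eta(\mathbf x).$$

Note that $\boldsymbol\beta^{\sf T}\mathbf M\boldsymbol\beta=1$. A design is *locally D-optimal* if it maximizes $\det\mathbf M$. The optimal matrix is unique. The optimal weights are unaffected by linear changes of coordinates and by positive rescaling of $\boldsymbol\beta$ or of individual design points.

For nonsingular $\mathbf M$ put

$$\mathbf Q=\nu\boldsymbol\beta\boldsymbol\beta^{\sf T}-\mathbf M^{-1},\qquad Q(\mathbf x)=\mathbf x^{\sf T}\mathbf Q\mathbf x .$$

The equivalence theorem of Kiefer and Wolfowitz (1960) then reads as follows.

**Theorem 2.1.** *A design on a compact set $S\subseteq\mathcal X$ with nonsingular information matrix is D-optimal among the designs on $S$ if and only if $Q\ge0$ on $S$. In that case $Q=0$ on its support.*

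Let $\mathbf a=(a_i)$ and $\mathbf b=(b_i)$, and let $\mathcal V$ be the set of the other vertices of $\mathcal X$. The neighbours of $\mathbf a$ and $\mathbf b$ are $\mathbf v_i=\mathbf a+(b_i-a_i)\mathbf e_i$ and $\bar{\mathbf v}_i=\mathbf b-(b_i-a_i)\mathbf e_i$. With $c_i=a_i/(b_i-a_i)$ we have

$$\mathbf a=\sum_i r_i\mathbf v_i,\quad r_i=\frac{c_i}{1+\sum_j c_j},\qquad\quad \mathbf b=\sum_i\frac{1+c_i}{\nu-1+\sum_jc_j}\,\bar{\mathbf v}_i. \tag{2.1}$$

**Lemma 2.1.** *(a) If $\mathbf x,\mathbf y\in\mathcal X$ are not proportional and $Q(\mathbf x),Q(\mathbf y)\ge0$, then $\mathbf x^{\sf T}\mathbf Q\mathbf y>0$.*

*(b) If $Q\ge0$ on $\mathcal V$, then $Q>0$ on $\mathcal X\setminus\mathcal V$.*

*Proof.* The strict Cauchy–Schwarz inequality gives $\mathbf x^{\sf T}\mathbf M^{-1}\mathbf y<\nu\eta(\mathbf x)\eta(\mathbf y)$, which is (a). In (b), part (a) and (2.1) give $Q(\mathbf a),Q(\mathbf b)>0$. Only these two vertices can be proportional, so $\mathbf x^{\sf T}\mathbf Q\mathbf y>0$ for any two distinct vertices. Now expand $Q$ at a convex combination of vertices. ∎

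Thus optimal designs are supported in $\mathcal V$, and optimality need only be checked there. The next lemma recovers $\mathbf M$ from the quadric $Q=0$.

**Lemma 2.2.** *Let $\mathbf A$ be symmetric and nonsingular, and put*

$$\mathbf w=\mathbf A^{-1}\boldsymbol\beta,\qquad D=\boldsymbol\beta^{\sf T}\mathbf w,\qquad \mathbf N=\nu\mathbf w\mathbf w^{\sf T}-D\mathbf A^{-1}.$$

*Then $\operatorname{tr}(\mathbf N\mathbf A)=0$. If $D\ne0$, the matrix $\mathbf M_{\mathbf A}=\mathbf N/((\nu-1)D^2)$ satisfies*

$$\boldsymbol\beta^{\sf T}\mathbf M_{\mathbf A}\boldsymbol\beta=1,\qquad \mathbf M_{\mathbf A}^{-1}=\nu\boldsymbol\beta\boldsymbol\beta^{\sf T}-(\nu-1)D\mathbf A .$$

*If the matrix $\mathbf Q$ of a design is a multiple of $\mathbf A$, then $D\neq0$ and $\mathbf M=\mathbf M_{\mathbf A}$.*

*Proof.* The identities follow by multiplying out. If $\mathbf Q=\alpha\mathbf A$, then $\mathbf Q\mathbf M\boldsymbol\beta=(\nu-1)\boldsymbol\beta$ shows that $\alpha\ne0$ and $\mathbf w=\alpha\mathbf M\boldsymbol\beta/(\nu-1)$. Hence $(\nu-1)D=\alpha$ and $\mathbf M_{\mathbf A}^{-1}=\mathbf M^{-1}$. ∎

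## 3. Gamma model with three factors

Let $\nu=3$. For $i\ne j$ the linear form $b_ix_j-a_jx_i$ is nonnegative on $\mathcal V$ and vanishes there exactly at $\mathbf v_i$ and $\bar{\mathbf v}_j$. So the six points of $\mathbf f(\mathcal V)$ form a strictly convex hexagon in the plane $\eta=1$, in the cyclic order

$$\mathbf v_1,\ \bar{\mathbf v}_3,\ \mathbf v_2,\ \bar{\mathbf v}_1,\ \mathbf v_3,\ \bar{\mathbf v}_2 .$$

Call $S\subset\mathcal V$ a *candidate* if $|S|\ge3$ and $S$ does not contain all of $\bar{\mathbf v}_1,\bar{\mathbf v}_2,\bar{\mathbf v}_3$.

Let $U=\{\mathbf x_1,\dots,\mathbf x_4\}\subset\mathcal V$ be listed in cyclic order. The diagonals of this quadrilateral cross, so there are positive multiples $\mathbf u_i$ of $\mathbf x_i$ with $\mathbf u_1+\mathbf u_3=\mathbf u_2+\mathbf u_4$. Define coordinates $(z_0,z_1,z_2)$ by

$$2\mathbf x=z_0(\mathbf u_1+\mathbf u_3)+z_1(\mathbf u_1-\mathbf u_3)+z_2(\mathbf u_2-\mathbf u_4).$$

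Then $\mathbf u_{1,3}=(1,\pm1,0)$ and $\mathbf u_{2,4}=(1,0,\pm1)$. A vertex $\mathbf x\in\mathcal V\setminus U$ lies strictly beyond one of the four sides $z_0=\pm z_1\pm z_2$ and strictly within the other three. Hence $\big||z_1|-|z_2|\big|<z_0<|z_1|+|z_2|$. It follows that $z_1z_2\ne0$ and

$$t_{\mathbf x}=\frac{z_0^2-z_1^2-z_2^2}{2z_1z_2}\in(-1,1).$$

These quantities do not depend on $\boldsymbol\beta$. The parameters enter through

$$p=\frac{\eta(\mathbf u_1-\mathbf u_3)}{\eta(\mathbf u_1+\mathbf u_3)},\qquad q=\frac{\eta(\mathbf u_2-\mathbf u_4)}{\eta(\mathbf u_1+\mathbf u_3)}$$

and the polynomials

$$C(t)=t^3+pq\,t^2-(1+2p^2+2q^2)t+3pq,\qquad E(t)=1-t^2-p^2-q^2+2pq\,t .$$

For sets of four and five vertices define

$$W(U,\mathbf x_{1,3})=1+q^2\mp2p,\qquad W(U,\mathbf x_{2,4})=1+p^2\mp2q,\qquad W(U\cup\{\mathbf x\},\mathbf x)=\frac{C(t_{\mathbf x})}{z_1z_2}.$$

After multiplication by $\eta(\mathbf u_1+\mathbf u_3)^2$, each $W$ is a quadratic form in $\boldsymbol\beta$.

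**Theorem 3.1.** *Let $\mathcal X=\prod_{i=1}^3[a_i,b_i]$ and let $\boldsymbol\beta$ be any parameter point. The locally D-optimal design is unique, and its support is a candidate. A candidate $S$ is this support if and only if both of the following hold:*

*(a) $|S|=3$, or $W(S,\mathbf x)>0$ for all $\mathbf x\in S$;*

*(b) $W(S\cup\{\mathbf x\},\mathbf x)\le0$ for all $\mathbf x\in\mathcal V\setminus S$ such that $S\cup\{\mathbf x\}$ is a candidate.*

*The weights are as follows.*

*(i) If $|S|=3$, they equal $1/3$.*

*(ii) If $|S|=4$, take $U=S$. Then $C$ has exactly one root $t$ in $(-1,1)$. With $p'=p-tq$, $q'=q-tp$ and $E=E(t)$,*

$$\omega_{1,3}=(1\pm p)^2\,\frac{E+3p'^2\mp3p'(1-t^2)}{4E^2},\qquad \omega_{2,4}=(1\pm q)^2\,\frac{E+3q'^2\mp3q'(1-t^2)}{4E^2}.$$

*(iii) If $|S|=5$, take $U=S\setminus\{\mathbf x\}$ for each $\mathbf x\in S$. The weight of $\mathbf x$ is the rational function of $\boldsymbol\beta$ given by*

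$$\omega_{\mathbf x}=\frac{(z_0+pz_1+qz_2)^2\,C(t_{\mathbf x})}{2z_1z_2\,E(t_{\mathbf x})^2}.$$

*Proof.* **Support and uniqueness.** Suppose a design has $Q(\mathbf v_i)\ge0$ for $i=1,2,3$. Put $\mathbf g_i=(1-r_i)\mathbf v_i$ and $B_k=\mathbf g_i^{\sf T}\mathbf Q\mathbf g_j$, where $\{i,j,k\}=\{1,2,3\}$. By Lemma 2.1, $B_k>0$. From (2.1),

$$\bar{\mathbf v}_k=\mathbf v_i+\mathbf v_j-\mathbf a=\mathbf g_i+\mathbf g_j-\frac{r_k}{1-r_k}\,\mathbf g_k .$$

Dropping the nonnegative square terms gives $(1-r_k)Q(\bar{\mathbf v}_k)\ge2B_k-2r_k(B_1+B_2+B_3)$. Therefore

$$\sum_k(1-r_k)Q(\bar{\mathbf v}_k)\ge2\Big(1-\sum_kr_k\Big)\sum_kB_k>0. \tag{3.1}$$

So the zeros in $\mathcal X$ of the optimal $Q$ form a candidate. For any five vertices in $\mathcal V$ the matrices $\mathbf x\mathbf x^{\sf T}$ are linearly independent, because the form $z_1z_2$ vanishes on four of them and not at the fifth. Hence the optimal matrix determines the design.

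Next consider a design with candidate support $S$ and $Q=0$ on $S$. It is optimal if and only if $Q(\mathbf x)\ge0$ at the vertices listed in (b). Indeed, the only vertex outside $S$ that can be missing from that list is $\bar{\mathbf v}_k$, when $\bar{\mathbf v}_i,\bar{\mathbf v}_j\in S$. In that case (3.1) gives $Q(\bar{\mathbf v}_k)>0$.

Whenever we use the coordinates of a set $U$, we scale $\boldsymbol\beta$ so that $\eta=z_0+pz_1+qz_2$.

**Three points.** A D-optimal design on three points has equal weights. For the uniform design on $\mathbf x_2,\mathbf x_3,\mathbf x_4$ we have

$$Q\Big(\sum_{i=2}^4\lambda_i\mathbf u_i\Big)=6\sum_{2\le i<j\le4}\lambda_i\lambda_j\,\eta(\mathbf u_i)\eta(\mathbf u_j).$$

Since $\mathbf u_1=\mathbf u_2+\mathbf u_4-\mathbf u_3$, this gives

$$Q(\mathbf u_1)=6\big(1-q^2-2(1-p)\big)=-6W(U,\mathbf x_1). \tag{3.2}$$

The other three vertices of $U$ are symmetric. This proves the case $|S|=3$.

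**Four points.** By (3.2), condition (a) holds exactly when the best design on $U=S$ uses all four points. Suppose that it does. Its form $Q$ vanishes at the $\mathbf u_i$, and $Q(1,0,0)>0$ by Lemma 2.1(a). Thus $Q$ is a positive multiple of

$$A_t(\mathbf z)=z_0^2-z_1^2-z_2^2-2tz_1z_2$$

for some $t$. As $Q$ is negative definite on the plane $\eta=0$, it has two negative eigenvalues. This forces $|t|<1$.

For any $|t|<1$, the quantities of Lemma 2.2 for $A_t$ are

$$\mathbf w=\Big(1,\frac{-p'}{1-t^2},\frac{-q'}{1-t^2}\Big)^{\sf T},\qquad D=\frac{E(t)}{1-t^2},$$

$$N_{01}=\frac{-3p'}{1-t^2},\qquad N_{11}=\frac{3p'^2+E(t)}{(1-t^2)^2},\qquad N_{12}=\frac{3p'q'-tE(t)}{(1-t^2)^2}=\frac{C(t)}{(1-t^2)^2}. \tag{3.3}$$

That lemma gives $\mathbf M=\mathbf N/(2D^2)$. On the other hand, every design on $U$ has $M_{12}=0$ and $\omega_{1,3}=(1\pm p)^2(M_{11}\pm M_{01})/2$. This yields $C(t)=0$ and, with symmetry, the weights in (ii). The root is unique because

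$$\frac{C(t)}{1-t^2}=-t-pq+\frac{(p+q)^2}{1+t}-\frac{(p-q)^2}{1-t}$$

is strictly decreasing on $(-1,1)$.

For $\mathbf x\in\mathcal V\setminus U$ we have $A_t(\mathbf x)=2z_1z_2(t_{\mathbf x}-t)$, and $t_{\mathbf x}-t$ has the sign of $-C(t_{\mathbf x})$. So $Q(\mathbf x)\ge0$ if and only if $W(U\cup\{\mathbf x\},\mathbf x)\le0$. This proves the case $|S|=4$.

**Five points.** Condition (b) is void. Up to a scalar there is exactly one nonzero form $A$ vanishing on $S$. In the coordinates of $S\setminus\{\mathbf x\}$ it is $A_{t_{\mathbf x}}$, so it is nonsingular.

The five matrices $\mathbf x\mathbf x^{\sf T}$ span the orthogonal complement of $\mathbf A$ among the symmetric matrices. By Lemma 2.2, $\mathbf N=\sum_{\mathbf x\in S}m_{\mathbf x}\mathbf x\mathbf x^{\sf T}$ with unique real $m_{\mathbf x}$. Rescaling $\mathbf A$ or $\boldsymbol\beta$ multiplies $\mathbf N$ by a positive number. The entry $N_{12}$ in (3.3) therefore shows that $m_{\mathbf x}$ has the sign of $W(S,\mathbf x)$.

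If $S$ is the optimal support, then $\mathbf M=\mathbf M_{\mathbf A}$, so all $m_{\mathbf x}$ are positive. Conversely, let all $m_{\mathbf x}$ be positive. Then $\mathbf N$ has rank three, so $D\ne0$. The numbers $\omega_{\mathbf x}=m_{\mathbf x}\eta(\mathbf x)^2/(2D^2)$ sum to $\boldsymbol\beta^{\sf T}\mathbf M_{\mathbf A}\boldsymbol\beta=1$ and define a design with $\mathbf Q=2D\mathbf A$. Its form $Q$ vanishes on $S$, so it is optimal by the first part of the proof. Formula (iii) follows from (3.3). ∎

For a cube $[a,b]^3$ we may rescale so that $a+b=1$. Table 1 lists all the constants required by Theorem 3.1. They follow from $\mathbf v_i+\bar{\mathbf v}_i=(1,1,1)^{\sf T}$.

| $\mathbf u_1,\mathbf u_2,\mathbf u_3,\mathbf u_4$ | $\mathbf x$ | $(z_0,z_1,z_2)$ | $t_{\mathbf x}$ |
|---|---|---|---|
| $\mathbf v_i,\ a\mathbf v_k,\ \mathbf v_j,\ (1+a)\bar{\mathbf v}_k$ | $\bar{\mathbf v}_j$ | $(1+ab,\ a(1+a),\ 1)$ | $b-a$ |
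| | $\bar{\mathbf v}_i$ | $(1+ab,\ -a(1+a),\ 1)$ | $a-b$ |
| $\mathbf v_i,\ \mathbf v_j,\ \bar{\mathbf v}_i,\ \bar{\mathbf v}_j$ | $\mathbf v_k$ | $(2a,-1,-1)$ | $2a^2-1$ |
| $b\mathbf v_j,\ a\bar{\mathbf v}_j,\ \mathbf v_i,\ \bar{\mathbf v}_k$ | $\mathbf v_k$ | $(1-ab,\ a,\ b(1+a))$ | $-b/(1+a)$ |
| | $\bar{\mathbf v}_i$ | $(1-ab,\ a(1+b),\ b)$ | $-a/(1+b)$ |

*Table 1: The twelve four-point candidates on a cube, with $\{i,j,k\}=\{1,2,3\}$. Coordinates are given up to a positive factor.*

**Remark 1.** The criterion given by (3.2) is the known saturation condition for four points (see Tong et al., 2014). For general intensities those authors obtain the four weights from a quartic equation. In the gamma model the cubic $C$ suffices, and it also determines the support. In particular, for three factors the optimal weights can always be expressed by radicals.

## 4. Gamma models with multiple factors

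Let $\mathcal X=[a,b]^\nu$, $n=\nu-1$ and $\beta_2=\dots=\beta_\nu=\beta$. Permutations of the last $n$ coordinates split $\mathcal V$ into $2n$ orbits. For $1\le k\le n$ we label them as follows:

- $u=kb$ if $x_1=a$ and exactly $k$ of the other coordinates equal $b$;
- $u=-ka$ if $x_1=b$ and exactly $k$ of the other coordinates equal $a$.

An *invariant design* spreads a weight $w_u$ uniformly over orbit $u$. On this orbit

$$\eta(\mathbf x)=(\beta_1+n\beta)\,x_1\,(1+\theta u),\qquad \theta=\frac{(b-a)\beta}{ab(\beta_1+n\beta)},$$

and $\beta_1+n\beta>0$ because $\eta(\mathbf a)>0$. Put

$$y_u=\frac{u}{1+\theta u},\qquad \sigma_u=\frac{s(u)}{(1+\theta u)^2},\qquad s(u)=\begin{cases}u(nb-u),&u>0,\\ |u|(na-|u|),&u<0.\end{cases}$$

The number $y_u$ increases with $u$ and has the sign of $u$. For two labels define

$$L=\sigma_u+\sigma_{u'}+\sqrt{(\sigma_u+\sigma_{u'})^2+(n^2-1)(\sigma_u-\sigma_{u'})^2},\qquad \kappa(u,u')=\frac{L}{(n-1)(y_u-y_{u'})^2}.$$

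If $L>0$, let $\xi(u,u')$ be the invariant design with

$$w_u=1-w_{u'}=\frac12+\frac{(n-1)(\sigma_u-\sigma_{u'})}{2L}.$$

The orbits that can be combined are ordered by a rule that does not involve $\boldsymbol\beta$. Arrange the numbers

$$k(k+1)a^2,\qquad k(k+1)b^2\qquad(1\le k\le n-1)$$

as $\tau_1\le\dots\le\tau_{2n-2}$, breaking ties arbitrarily. Each $\tau_r$ is the product of two neighbouring labels $\ell_r,e_r$ of the same sign, with $|\ell_r|<|e_r|$. Start from the pair $J_0=\{-a,b\}$ and obtain $J_r$ from $J_{r-1}$ by replacing $\ell_r$ with $e_r$. If $o_r$ denotes the label of opposite sign, then

$$J_{r-1}=\{o_r,\ell_r\},\qquad J_r=\{o_r,e_r\}.$$

Let $P_r$ be the polynomial of degree at most two through the points $(y_u,\sigma_u)$, $u\in\{o_r,\ell_r,e_r\}$. Denote its coefficient of $y^2$ by $-\kappa_r$.

**Theorem 4.1.** *Let $\mathcal X=[a,b]^\nu$, $\nu\ge3$, and let $\boldsymbol\beta$ be any parameter point with $\beta_2=\dots=\beta_\nu$. There is an index $r$ with $\kappa_r>\kappa(o_r,e_r)$. For the smallest such $r$, the following design is locally D-optimal.*

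*(i) If $\kappa_r\ge\kappa(o_r,\ell_r)$, the design $\xi(o_r,\ell_r)$.*

*(ii) If $\kappa_r\ge\kappa(\ell_r,e_r)$, the design $\xi(\ell_r,e_r)$.*

*(iii) Otherwise, write $P_r(y)=\kappa_r\big(nV-(y-\mu)^2\big)$. The design is invariant, with the positive weights*

$$w_u=\frac{V+(\mu-y_{u'})(\mu-y_{u''})}{(y_u-y_{u'})(y_u-y_{u''})},\qquad \{u,u',u''\}=\{o_r,\ell_r,e_r\}. \tag{4.1}$$

*Proof.* **Reduction to a parabola.** Scale so that $\beta_1+n\beta=1$. Let $\mathbf x^\perp$ be the projection of $(x_2,\dots,x_\nu)$ onto the vectors with sum zero. The invertible linear map

$$\mathbf x\mapsto\Big(\eta(\mathbf x),\ \frac{ab}{b-a}\sum_{i\ge2}(x_i-x_1),\ \frac{ab\sqrt n}{b-a}\,\mathbf x^\perp\Big)$$

sends $\mathbf f(\mathbf x)$, for $\mathbf x$ in orbit $u$, to $(1,y_u,\boldsymbol\zeta)$ with $\|\boldsymbol\zeta\|^2=\sigma_u$. Over the orbit, $\boldsymbol\zeta$ has mean zero and second moment matrix $\sigma_u\mathbf I_{n-1}/(n-1)$.

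For an invariant design let $\mu$ and $V$ be the mean and variance of $y_u$, and let $\bar\sigma$ be the mean of $\sigma_u$. Then $\det\mathbf M$ is proportional to $V\bar\sigma^{\,n-1}$. If this is positive, then

$$\mathbf f^{\sf T}\mathbf M^{-1}\mathbf f=1+\frac{(y_u-\mu)^2}{V}+(n-1)\frac{\sigma_u}{\bar\sigma}.$$

So on orbit $u$ the form $Q$ has the sign of $P(y_u)-\sigma_u$, where

$$P(y)=\kappa\big(nV-(y-\mu)^2\big),\qquad \kappa=\frac{\bar\sigma}{(n-1)V}>0. \tag{4.2}$$

By concavity of $\log\det$, a best design on any union of orbits can be taken invariant.

**Two orbits.** Suppose $\sigma_u+\sigma_{u'}>0$. Put $w_u=(1+z)/2$ and $\epsilon=(\sigma_u-\sigma_{u'})/(\sigma_u+\sigma_{u'})$. We must maximize $(1-z^2)(1+\epsilon z)^{n-1}$, which leads to

$$2z(1+\epsilon z)=(n-1)\epsilon(1-z^2).$$

The solution in $(-1,1)$ is $z=(n-1)(\sigma_u-\sigma_{u'})/L$. So $\xi(u,u')$ is best on these two orbits. Substitution in (4.2) gives $\kappa=\kappa(u,u')$.

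**Three orbits.** Let $u,u'\in\{o_i,\ell_i,e_i\}$. The parabola of $\xi(u,u')$ agrees with $P_i$ at $y_u$ and $y_{u'}$, so

$$P(y)-P_i(y)=\big(\kappa_i-\kappa(u,u')\big)(y-y_u)(y-y_{u'}). \tag{4.3}$$

The label $\ell_i$ lies between $o_i$ and $e_i$. Hence a pair containing $\ell_i$ gives a best design on the three orbits exactly when $\kappa_i\ge\kappa(u,u')$. The pair $J_i$ does so exactly when $\kappa_i\le\kappa(o_i,e_i)$.

This includes the last index. There $J_i=\{-na,nb\}$ and $\sigma$ vanishes at both labels, so the pair carries only singular designs. Also $\kappa(o_i,e_i)=0<\kappa_i$, since $\sigma_{\ell_i}>0$. In particular $r$ exists.

In cases (i) and (ii) the stated design is thus best on $\{o_r,\ell_r,e_r\}$. In case (iii) no pair is best, so the best invariant design uses all three orbits and has $P=P_r$. Its weights are determined by their sum and by $\mu$ and $V$, which gives (4.1).

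**All orbits.** Let $P$ be the parabola of the stated design. It is strictly concave and nonnegative at $y_{o_r}$ and $y_{\ell_r}$, which have opposite signs. Hence $P(0)>0$. We can write $(1+\theta u)^2P(y_u)=P(0)+\alpha_1u+\alpha_2u^2$. Then

$$g(u):=\frac{(1+\theta u)^2}{|u|}\big(P(y_u)-\sigma_u\big)=\frac{P(0)}{|u|}+(1+\alpha_2)|u|+\alpha_\pm,$$

where the constant $\alpha_\pm$ depends only on the sign of $u$. It follows that

$$g(e_i)-g(\ell_i)=(|e_i|-|\ell_i|)\,\Delta_i,\qquad \Delta_i=1+\alpha_2-\frac{P(0)}{\tau_i},$$

and $\Delta_i$ is nondecreasing in $i$.

Since $g(\ell_r)=0\le g(e_r)$, we have $\Delta_r\ge0$, with equality in cases (ii) and (iii). In case (i) with $r>1$ the design is supported by $J_{r-1}$. The minimality of $r$ and (4.3) then give $g(\ell_{r-1})\ge0=g(e_{r-1})$, so $\Delta_{r-1}\le0$.

In every case, therefore, $\Delta_i\le0$ for $i<r$ and $\Delta_i\ge0$ for $i\ge r$. Among the labels of either sign, $g$ is thus smallest at the member of $J_{r-1}$, where it is nonnegative. So $Q\ge0$ on $\mathcal V$, and Lemma 2.1 and Theorem 2.1 complete the proof. ∎

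The subregion left open by Idais and Schwabe (2019) is now a special case.

**Corollary 4.1.** *Let $\mathcal X=[1,2]^3$, $\beta_1<0$ and $\beta_2=\beta_3=\gamma\beta_1$ with $-3<\gamma<-6/5$. The unique locally D-optimal design has the weights*

$$\omega_{(2,1,1)}=\frac{7\gamma^2+7\gamma+6}{16\gamma^2},\qquad \omega_{(1,2,1)}=\omega_{(1,1,2)}=\frac{(5\gamma+6)(1+3\gamma)^2}{96\gamma^2(1+\gamma)},$$

$$\omega_{(2,1,2)}=\omega_{(2,2,1)}=-\frac{(\gamma+3)(2+3\gamma)^2}{48\gamma^2(1+\gamma)}.$$

*Proof.* Here $\theta=\gamma/(2+4\gamma)\in(0,1/2)$ and $(o_1,\ell_1,e_1)=(2,-1,-2)$. At these labels $s(u)=u+2$, so $P_1(y)=(1-\theta y)(2+(1-2\theta)y)$. Map the zeros of $P_1$ to $\mp1$ by an increasing affine map. Then $\mu$ becomes $0$, $V$ becomes $1/2$, and $y_{-2},y_{-1},y_2$ become

$$-1,\qquad -\frac{\gamma+2}{2+3\gamma},\qquad \frac{\gamma-1}{1+3\gamma}.$$

Formula (4.1) gives the stated weights, and they are positive. The resulting design has mean $\mu$, variance $V$ and $\bar\sigma=\sum_u w_uP_1(y_u)=\kappa_1V$. Hence $P=P_1$ and $\Delta_1=0$, and the last step of the preceding proof shows optimality. Uniqueness follows from Theorem 3.1. ∎

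At $\gamma=-2$ the three values are $5/16$, $25/96$ and $1/12$. They agree with the numerical values $0.3125$, $0.2604$ and $0.0833$ in Table 2 of Idais and Schwabe (2019).

**Example 1.** Take $\mathcal X=[1,2]^5$ with equal coefficients. By Corollary 3.3 of Idais and Schwabe (2019), their saturated design is not optimal here. We have $\theta=1/10$ and find $r=4$, with $(o_4,\ell_4,e_4)=(4,-3,-4)$. Since $\kappa_4=6/25\ge\kappa(4,-3)=1/5$, case (i) applies and gives $w_4=3/5$. This is the uniform design on the ten vertices with exactly two coordinates equal to $2$.

## 5. Limits of analytic solutions

We now show that for $\nu\ge4$ some restriction on $\boldsymbol\beta$, such as the one in Section 4, is necessary for a solution by radicals. We use two standard facts.

- **Reduction** (Lang, 2002, Chapter VII, §2). Let an irreducible polynomial over a factorial ring be reduced modulo a prime element. If the reduction has the same degree and no multiple root, its Galois group embeds, as a permutation group, into the original one.
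- **Hilbert's irreducibility theorem** (in the form of Cohen, 1981). Let $F\in\mathbb Q[\beta_1,\dots,\beta_\nu][\lambda]$ be irreducible over $\mathbb Q(\beta_1,\dots,\beta_\nu)$. For all but $O(R^{\nu-1/2}\log R)$ integer points of norm at most $R$, the specialized polynomial is irreducible and has the same Galois group.

For $m\ge4$ let $h_1,\dots,h_m$ be variables subject only to $\sum_i h_i=0$. The product

$$G_{m,c}(\lambda;\mathbf h)=\prod_{\boldsymbol\varepsilon\in\{\pm1\}^m}\Big(c-\sum_{i=1}^m\varepsilon_i\sqrt{1-\lambda h_i^2}\Big),\qquad c\in\{m-2,\,m\},$$

is a polynomial in $\lambda h_1^2,\dots,\lambda h_m^2$ with integer coefficients.

**Lemma 5.1.** *For $m\ge5$, $F_m=\lambda^{-m}G_{m,m-2}$ is a polynomial in $\lambda$ that is irreducible over $\mathbb Q(\mathbf h)$ and has a nonsolvable Galois group.*

*Proof.* The first two steps hold for all $m\ge4$ and both values of $c$.

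**Degrees.** At $\lambda=0$ exactly $m$ factors vanish if $c=m-2$, and exactly one if $c=m$. Up to nonzero constants, the lowest terms of $G_{m,c}$ are respectively

$$\lambda^m\prod_{i}\Big(\sum_jh_j^2-2h_i^2\Big)\qquad\text{and}\qquad\lambda\sum_jh_j^2. \tag{5.1}$$

Now fix a generic real $\mathbf h$ and let $\lambda\to-\infty$. Then $\sqrt{1-\lambda h_i^2}=|\lambda|^{1/2}|h_i|+o(1)$. Because $\sum_i h_i=0$, two factors tend to $c$. All others have exact order $|\lambda|^{1/2}$. So $G_{m,c}$ has degree $2^{m-1}-1$ in $\lambda$. With $\tilde F_m=\lambda^{-1}G_{m,m}$ we obtain

$$\deg F_m=2^{m-1}-m-1,\qquad \deg\tilde F_m=2^{m-1}-2 .$$

**Irreducibility.** Put $g(\mathbf h)=G_{m,c}(1;\mathbf h)$. Its complex zero set in the hyperplane $\sum_i h_i=0$ is the image of

$$Z=\Big\{\mathbf z\in(\mathbb C\setminus\{0\})^m:\ \sum_j z_j=\sum_j z_j^{-1}=c\Big\}$$

under $h_j=(z_j-z_j^{-1})/(2\mathrm i)$. Here $(z_j+z_j^{-1})/2$ is the signed square root of $1-h_j^2$.

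Let $A=c-\sum_{j\ge3}z_j$ and $B=c-\sum_{j\ge3}z_j^{-1}$. Eliminating $z_2$ identifies $Z$ with the hypersurface $(A-z_1)(B-z_1^{-1})=1$, that is,

$$Bz_1^2-ABz_1+A=0 .$$

In the Laurent polynomial ring in $z_3,\dots,z_m$ the element $A$ is prime. It does not divide $B$, since $B$ is unbounded on $A=0$: let $z_3\to0$ with $z_4=\dots=z_m$. By Eisenstein's criterion $Z$ is irreducible. Hence $g$ is a constant times a power of one irreducible polynomial.

The quadratic forms in (5.1) have rank $m-1\ge3$ on the hyperplane, so they are irreducible. The factors of the product are pairwise nonproportional, as evaluation at the vectors $\mathbf e_i-\mathbf e_j$ shows. Thus the lowest homogeneous part of $g$ is not a proper power, and $g$ itself is irreducible.

Give $\lambda$ the weight $-2$ and each $h_i$ the weight $1$. Then $F_m$ and $\tilde F_m$ are homogeneous, and so are their factors in $\mathbb Q[\mathbf h][\lambda]$. A factor of positive degree in $\lambda$ also has a nonzero constant term in $\lambda$. It therefore remains nonconstant in $\mathbf h$ at $\lambda=1$. By Gauss's lemma, a proper factorization over $\mathbb Q(\mathbf h)$ would factor $g$. So $F_m$ and $\tilde F_m$ are irreducible.

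**Galois groups.** Let $\Gamma_m$ be the group of $F_m$. Setting $h_{m+1}=0$ turns $G_{m+1,m-1}$ into $G_{m,m-2}G_{m,m}$. So $F_{m+1}$ reduces to $F_m\tilde F_m$, whose degree is smaller by exactly one.

Denote reciprocal polynomials by a star. Then $F_{m+1}^*$ reduces to $\lambda F_m^*\tilde F_m^*$. This has the same degree and no multiple root, since its three irreducible factors have different degrees. Hence $\Gamma_{m+1}$ has a subgroup that maps onto $\Gamma_m$ and has orbits of sizes $1$, $\deg F_m$ and $\deg\tilde F_m$.

In particular, $\Gamma_5$ is transitive on ten roots and has a subgroup with orbits of sizes $1,3,6$. A block containing the fixed root is a union of these orbits, so its size is $1$, $4$, $7$ or $10$. The size must also divide $10$. Thus $\Gamma_5$ is primitive.

A solvable primitive group has prime power degree, because a minimal normal subgroup is elementary abelian and transitive. So $\Gamma_5$ is not solvable. By induction, neither is $\Gamma_m$ for any $m\ge5$. ∎

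**Theorem 5.1.** *Let $\mathcal X=[a,b]^\nu$ with $\nu\ge4$ and rational $0<a<b$. There is a nonempty open cone of parameter points on which the locally D-optimal design is unique and has $\nu+1$ support points. For all but $O(R^{\nu-1/2}\log R)$ of the integer points of norm at most $R$ in this cone, none of the $\nu+1$ weights can be expressed by radicals over $\mathbb Q$.*

The number of integer points concerned is of order $R^\nu$, so the exceptions have density zero.

*Proof.* Let $\mathbf x_0=(a,a,b,\dots,b)^{\sf T}$, and let $\mathbf x_i$ be its neighbour in direction $i$. Then $\sum_{i=0}^\nu d_i\mathbf x_i=0$ with the nonzero coefficients

$$d_0=(\nu-3)b-a,\qquad d_1=d_2=a,\qquad d_3=\dots=d_\nu=-b.$$

Put $\eta_i=\eta(\mathbf x_i)$, $\mathbf f_i=\mathbf f(\mathbf x_i)$ and $h_i=d_i\eta_i$. The map $\boldsymbol\beta\mapsto\mathbf h$ is a linear isomorphism, defined over $\mathbb Q$, onto the hyperplane $\sum_i h_i=0$.

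Let $\boldsymbol\beta^0$ correspond to $h_0=0$, $h_1=h_2=1$ and $h_i=-2/(\nu-2)$ for $i\ge3$. Consider $\boldsymbol\beta$ near $\boldsymbol\beta^0$ with $\eta_0>0$. Then $\eta_i>\eta_0$ for $i\geq1$, so $\mathbf x_0$ minimizes $\eta$ on the cube and $\boldsymbol\beta$ is a parameter point.

We use the equation of Tong et al. (2014, Theorem 2),

$$\sum_{i=0}^\nu\sqrt{1-\lambda h_i^2}=\nu-1. \tag{5.2}$$

At $\boldsymbol\beta^0$ all $|h_i|\le1$. The left side equals $\nu+1$ at $\lambda=0$ and is below $\nu-1$ at $\lambda=1$. So for $\boldsymbol\beta$ near $\boldsymbol\beta^0$ there is a root $\lambda>0$ for which

$$\pi_i=\tfrac12\Big(1-\sqrt{1-\lambda h_i^2}\Big)\le\bar\pi<\tfrac12,$$

with $\bar\pi$ independent of $\boldsymbol\beta$. We have $\sum_i\pi_i=1$ and $4\pi_i(1-\pi_i)=\lambda h_i^2$. Give $\mathbf x_i$ the weight $\omega_i=(1-\pi_i)/\nu$.

Since $\sum_i h_i\mathbf f_i=0$, the matrix $(\sqrt{\omega_i\omega_j}\,\mathbf f_i^{\sf T}\mathbf M^{-1}\mathbf f_j)$ is the orthogonal projector whose kernel is spanned by $(h_i/\sqrt{\omega_i})$. After normalization this vector has entries $\pm\sqrt{\pi_i}$. Therefore

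$$\mathbf f_i^{\sf T}\mathbf M^{-1}\mathbf f_i=\nu,\qquad |\mathbf f_i^{\sf T}\mathbf M^{-1}\mathbf f_j|\le\nu\rho\quad(i\ne j),\qquad \rho=\frac{\bar\pi}{1-\bar\pi}<1 .$$

So $Q(\mathbf x_i)=0$ for all $i$. For $1\le i<j\le\nu$,

$$Q(\mathbf x_i+\mathbf x_j-\mathbf x_0)\ge2\nu\big((1-\rho)\eta_i\eta_j-2\eta_0(\eta_i+\eta_j)\big).$$

The right side is positive for $\boldsymbol\beta$ sufficiently close to $\boldsymbol\beta^0$.

On the vertices, $Q$ is a multilinear polynomial of degree at most two in the indicators of the coordinates that differ from $\mathbf x_0$. Its constant and linear terms vanish. As in Burridge and Sebastiani (1994), it is enough to check pairs:

$$Q\Big(\mathbf x_0+\sum_{i\in I}(\mathbf x_i-\mathbf x_0)\Big)=\sum_{i,j\in I,\ i<j}Q(\mathbf x_i+\mathbf x_j-\mathbf x_0)>0\qquad(|I|\ge2).$$

By Lemma 2.1 the design is optimal, and every optimal design is supported by $\mathbf x_0,\dots,\mathbf x_\nu$. The vectors $\mathbf x_1,\dots,\mathbf x_\nu$ form a basis in which $\mathbf x_0$ has no zero coordinate. So the matrices $\mathbf x_i\mathbf x_i^{\sf T}$ are linearly independent, and the design is unique. The positive multiples of these $\boldsymbol\beta$ form the required cone.

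By (5.2), $\lambda$ is a root of $F_{\nu+1}$. By Lemma 5.1 and Hilbert's theorem, outside the stated exceptional set this polynomial is irreducible over $\mathbb Q$ with nonsolvable group. Then $\lambda$ cannot be expressed by radicals. Since $\lambda=4\nu\omega_i(1-\nu\omega_i)/h_i^2$, neither can any $\omega_i$. ∎

## 6. Conclusion

For three factors the locally D-optimal design is now explicit at every parameter point and on every box with positive levels. The weights are constant on three support points, require one cubic equation on four, and are rational on five. If all coefficients but one are equal, at most three orbits suffice on any cube in any dimension, and the weights involve at most one square root. For four or more factors, Theorem 5.1 excludes a general solution by radicals.

We have not treated other patterns of equal coefficients, such as two groups that each contain at least two factors. These patterns, and the corresponding questions for the A-criterion, remain for further study.

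## References

Burridge, J., Sebastiani, P. (1994). D-optimal designs for generalised linear models with variance proportional to the square of the mean. *Biometrika* 81, 295–304.

Cohen, S. D. (1981). The distribution of Galois groups and Hilbert's irreducibility theorem. *Proc. London Math. Soc.* (3) 43, 227–250.

Gaffke, N., Idais, O., Schwabe, R. (2019). Locally optimal designs for gamma models. *J. Statist. Plann. Inference* 203, 199–214.

Gärtner, B., Schönherr, S. (1997). Exact primitives for smallest enclosing ellipses. *Proc. 13th Annual ACM Symposium on Computational Geometry*, 430–432.

Idais, O., Schwabe, R. (2019). Analytic solutions for locally optimal designs for gamma models having linear predictor without intercept. arXiv:1904.09232.

Idais, O., Schwabe, R. (2020). In- and equivariance for optimal designs in generalized linear models: the gamma model. arXiv:2011.09745.

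Kiefer, J., Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12, 363–366.

Lang, S. (2002). *Algebra*, revised 3rd ed. Springer, New York.

Silverman, B. W., Titterington, D. M. (1980). Minimum covering ellipses. *SIAM J. Sci. Statist. Comput.* 1, 401–409.

Tong, L., Volkmer, H. W., Yang, J. (2014). Analytic solutions for D-optimal factorial designs under generalized linear models. *Electron. J. Statist.* 8, 1322–1344. arXiv:1306.5289.
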